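# ROBUST REGRESSION WITH DATA-DEPENDENT BENCHMARKS: UNIQUENESS AND THE NUMBER OF ROOTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber's regression equation is studied when the clipping bound is computed from the residuals of the same fit. For the percentile, box plot, and three sigma benchmarks of Wei (2013), the largest number of roots occurring on a set of data of positive measure is shown to be $(n/p)^{\Theta(p)}$, for $p\ge5$ coefficients and $n/p$ sufficiently large. The same lower bound holds for every bounded Lipschitz M-scale except Huber's Proposal 2. In addition, a continuous benchmark that resists one gross outlier and almost always gives at most one root must reduce to Proposal 2 as the outlier tends to infinity, wherever two nonzero residuals are left unclipped. Finally, $\kappa$ times the mean absolute residual almost always gives at most one root, for all $n>p$, exactly when $\kappa\le5$.

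## 1. Introduction

Wei (2013) studied minimum risk bounded functions, which are clipped versions of the usual estimating functions. The bound in that theory may depend on both the data and the parameters, and three benchmarks were suggested for choosing it. With a constant bound, the regression equation of Huber (1973) is the first order condition of a convex problem. With a benchmark, it need not be. This article determines how badly uniqueness can then fail, and how far a different benchmark could repair it.

Let $X$ be an $n\times p$ matrix with rows $x_i$, where $n>p$, and let $y\in R^n$. The function $\psi(t)=\max[-1,\min(t,1)]$ acts on vectors componentwise.

**Definition 1.1.** A *rule* is a continuous function $\Gamma:R^n\to R$. A *root* is a pair $(\beta,c)$ with $c>0$ such that $z=(y-X\beta)/c$ satisfies
$$X^t\psi(z)=0,\qquad \Gamma(z)=0. \tag{1.1}$$
A *benchmark* is a continuous, positively homogeneous function $S:R^n\to[0,\infty)$. It is identified with the rule $\Gamma=S-1$, so that the second equation reads $c=S(y-X\beta)$.

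**Definition 1.2.** For a given rule, $N(n,p)$ is the supremum of the integers $N$ such that the data $(X,y)$ with at least $N$ roots do not form a Lebesgue null set.

Thus $N(n,p)\le1$ means that almost every data set has at most one root. Let $|e|_{(1)}\le\dots\le|e|_{(n)}$ be the ordered absolute residuals. The following rules are considered:

- Percentile: $S(e)=\kappa|e|_{(h)}$, where $\kappa\ge1$.
- Box plot: $S(e)=2\big(|e|_{(\lceil 3n/4\rceil)}-|e|_{(\lceil n/4\rceil)}\big)$.
- Three sigma: $S(e)=3\big[\sum_i(e_i-\bar e)^2/(n-1)\big]^{1/2}$.
- Bounded M-scale: $\Gamma(z)=\sum_i\chi(z_i)-n\gamma$. Here $0<\gamma<1$, and $\chi$ is even, Lipschitz, and nondecreasing on $[0,\infty)$, with $\chi(0)=0$ and $\chi(\infty)=1$.

The first three, with $\kappa=1$ and $h=\lceil(1-\zeta)n\rceil$, are Wei's benchmarks without their large fixed cap. Rescaling $y$ makes such a cap inactive at any finite set of roots, so the lower bounds on $N(n,p)$ also hold with it. Equation (1.1) is the normal, componentwise case of the equation in Wei (2013, Section 3.2.3). The M-scale with $\chi=\psi^2$ is Proposal 2 of Huber (1964).

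Proposal 2 comes from a jointly convex criterion (see Huber and Ronchetti 2009, Section 7.7). Numerical issues in re-estimating the scale were discussed by Holland and Welsch (1977) and Shanno and Rocke (1986). More recent methods select $c$ by comparing fits or estimated risks (Loh 2021; Bellec and Koriyama 2023), and so do not solve (1.1). I know of no earlier converse to the uniqueness of Proposal 2, and of no lower bound on $N(n,p)$ that grows with $p$.

The Huber fit is piecewise linear in $c$ (Clark and Osborne 1986), and related regularization paths can have exponentially many pieces (Gärtner et al. 2012; Mairal and Yu 2012). A long path does not by itself give many roots, since the path is the same for Proposal 2. The construction below adapts the folding ideas of Ben-Tal and Nemirovski (2001) and Allamigeon et al. (2018) to make the path cross a prescribed surface $\Gamma=0$ many times.

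Section 2 states the results and Section 3 applies them. A discussion follows in Section 4, and the proofs are collected in Section 5.

## 2. Roots of the Estimating Equations

### 2.1. Resistant benchmarks

The first theorem needs neither smoothness nor a particular form for the benchmark.

**Theorem 2.1.** *Let $n\ge3$, and let the benchmark $S$ satisfy the following conditions:*

*(i) the limit $S_\infty(e)=\lim_{M\to\infty}S(e,M)$ exists and is finite and continuous on $R^{n-1}$;*

*(ii) $N(n,1)\le1$.*

*Let $\mathcal U$ be the open set of $e\in R^{n-1}$ with $0<|e_i|<S_\infty(e)$ for at least two indices $i$. Then*
$$\sum_{i=1}^{n-1}\psi^2\big(e_i/S_\infty(e)\big)$$
*is constant on each connected component of $\mathcal U$.*

Condition (i) says that one gross outlier does not carry the benchmark to infinity. The conclusion is the scale equation of Proposal 2.

### 2.2. Lower bounds

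Roots are called *$R$-separated* if any two of their values of $c$ differ by a factor greater than $R$.

**Theorem 2.2.** *Let $p\ge5$, $d=\lfloor(p-3)/2\rfloor$, and $R>1$. Let $r\ge2$ and $k\ge d(r+1)+4$ be integers.*

*(a) Consider a percentile benchmark with $p+1\le h\le n-k$. Take any $n-k$ observations whose covariate rows are pairwise linearly independent. Then $k$ observations can be added so that the resulting data set, and every data set sufficiently close to it, has $r^d$ roots that are $R$-separated.*

*(b) A nonempty open set of data has $r^d$ roots that are $R$-separated in each of the following cases:*

*(i) the rule is the box plot benchmark and $n\ge4k$;*

*(ii) the rule is a bounded M-scale with $\chi\ne\psi^2$, and $k+3<n\min(\gamma,1-\gamma)$.*

*(c) For the three sigma benchmark with $n\ge9k+150$, a nonempty open set of data has at least $r^d$ roots.*

With $r=2$, part (a) needs fewer than $3p/2$ added observations to produce $2^d$ roots, however large $n$ is.

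### 2.3. Upper bounds

**Theorem 2.3.** *(a) For Proposal 2, $N(n,p)\le1$.*

*(b) For the percentile, box plot, and three sigma benchmarks,*
$$N(n,p)\le(n^2+1)\left(\frac{6n}{p+1}\right)^{p+1}.$$

Part (a) is a form of Huber's classical result and is included for comparison.

### 2.4. Mean deviation benchmark

If resistance is given up, uniqueness is possible outside Proposal 2.

**Theorem 2.4.** *Let $S(e)=\kappa\sum_i|e_i|/n$, where $\kappa>0$. If $\kappa\le5$, then $N(n,p)\le1$ for all $n>p$. If $\kappa>5$, then $N(n,1)\ge2$ for all sufficiently large $n$.*

## 3. Applications

### 3.1. The three benchmarks and bounded M-scales

**Corollary 3.1.** *Fix the box plot benchmark, the three sigma benchmark, a percentile benchmark with $h=\lceil(1-\zeta)n\rceil$ and $0<\zeta<1$, or a bounded M-scale with $\chi\neq\psi^2$. There is a constant $C$, depending only on this choice, such that*
$$N(n,p)\ge\max\left(2,\frac{n}{Cp}\right)^{\lfloor(p-3)/2\rfloor}\qquad(p\ge5,\ n\ge Cp).$$
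*For the three benchmarks, $\log N(n,p)$ has exact order $p\log(n/p)$ in this range.*

Indeed, Theorem 2.2 applies with $k=\lfloor\delta n\rfloor$ and $r=\lfloor(k-4)/d\rfloor-1$, for a small fixed $\delta$ and a large $C$. Theorem 2.3 gives the matching order. Hence a bounded M-scale is either Proposal 2 or has exponentially many roots on some open set of data.

### 3.2. Median absolute residual

By default, the function `rlm` of Venables and Ripley (2002) re-estimates the bound as $1.345/0.6745$ times the median absolute residual. For odd $n$ this is a percentile benchmark with $\kappa\approx2$, so Theorem 2.2(a) applies to its fixed point equations.

A small example can be checked by hand. Let $\kappa=2$, $p=1$, $X=(6,3,4)^t$, and $y=(0,-21,580)^t$. Each row below is a root.

| $\beta$ | residuals | $c$ |
|---|---|---|
| 5 | $(-30,-36,560)$ | 72 |
| 21 | $(-126,-84,496)$ | 252 |
| 37 | $(-222,-132,432)$ | 444 |

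The same roots occur when the whole sample is replicated any number of times.

## 4. Discussions

No general uniqueness theorem can be added to Wei's results for any of the three benchmarks. By Theorem 2.1, a search for a resistant replacement with such a theorem leads back to Proposal 2. Theorem 2.4 offers an alternative when the bound need not be resistant.

These are worst-case statements about (1.1). They do not concern the minimizers of the bounded sum of squares in Wei (2013, Section 3.2.1). The exponential constructions use extreme leverage points, and they say nothing about how often multiple roots occur in a given sampling model. No separation of the roots is claimed for the three sigma benchmark. The exponent of $n/p$ is determined only up to a factor of about two.

## 5. Proofs

Let $\rho(t)=\int_0^t\psi$. A data set is described by its residuals $e_i(\beta)$, which may be any $n$ affine functions of $\beta$. The first equation in (1.1) says that $\beta$ minimizes the convex function
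$$L_c(\beta)=\sum_i c\rho\big(e_i(\beta)/c\big),\qquad \nabla L_c=\sum_i\psi(z_i)\nabla e_i .$$
A minimizer is called *firm* if the rows $x_i$ with $|z_i|<1$ span $R^p$. A firm minimizer is unique, because $L_c$ is strictly convex near it.

### 5.1. Theorem 2.1

All the lower bounds rest on sign changes.

**Lemma 5.1.** *Suppose that $\Gamma$ has strictly opposite signs at firm minimizers of $L_{c_1}$ and $L_{c_2}$, where $c_1<c_2$. Then the data set, and every data set sufficiently close to it, has a root with $c_1<c<c_2$.*

#### 5.1.1. Proof of Lemma 5.1

The matrix $X$ has full column rank, $L_c(\beta)\ge\|y-X\beta\|_1-nc/2$, and $L_c(0)\le\|y\|_1$. Hence minimizers are bounded, locally uniformly in $(X,y,c)$. Limits of minimizers are minimizers. For nearby data, therefore, $\Gamma$ keeps its sign at every minimizer of $L_{c_1}$ and of $L_{c_2}$.

The pairs $(\beta,c)$ with $c_1\le c\le c_2$ and $\beta$ minimizing $L_c$ form a compact set. Its fibres over the interval are nonempty and convex, so it is connected. Thus $\Gamma$ vanishes somewhere on it. ∎

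If $X$ has full column rank and $c$ is large, the least squares fit is firm and $z$ is near $0$. So every benchmark has $\Gamma<0$ for large $c$.

#### 5.1.2. Proof of Theorem 2.1

Fix $e^*\in\mathcal U$. Relabel so that $0<|e_1|,|e_2|<S_\infty(e)$ throughout a ball $O$ about $e^*$, and let $\mathcal Z=\{e/S_\infty(e):e\in O\}$. The main step is the inequality
$$\langle\psi(z')-\psi(z),z\rangle\le0\qquad(z,z'\in\mathcal Z). \tag{5.1}$$

Suppose that it fails. Since $S_\infty$ is continuous and homogeneous, small changes of $z$ and $z'$ give
$$S_\infty(z)>1>S_\infty(z'),\qquad z_1z_2'\ne z_2z_1',$$
while the inner product stays positive and the first two coordinates stay in $(-1,1)$. Put
$$\Delta=\psi(z')-\psi(z),\qquad c'=\langle\Delta,z\rangle,\qquad c=\langle\Delta,z'\rangle .$$
Then $c'>0$ and $c-c'\ge\|\Delta\|^2>0$. Define data with one covariate by
$$x_i=cz_i-c'z_i',\quad y_i=cz_i\quad(i<n),\qquad x_n=-\sum_{i<n}x_i\psi(z_i),\quad y_n=M.$$
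Note that $\sum_{i<n}x_i\Delta_i=0$. For large $M$, it follows that $\beta=0$ minimizes $L_c$ and $\beta=1$ minimizes $L_{c'}$. The standardized residuals are $(z,M/c)$ and $(z',(M-x_n)/c')$, respectively. Both minimizers are firm, since $(x_1,x_2)\ne0$.

For large $M$, the rule is negative at $c'$, positive at $c$, and negative again at large bounds. Lemma 5.1 gives two roots on an open set of data, contrary to (ii). This proves (5.1).

Write $\psi=\psi(z)$ and $\tilde\psi=\psi(z')$ for $z,z'\in\mathcal Z$. By (5.1),
$$\|\tilde\psi\|^2-\|\psi\|^2\le\sum_i\Big[2|\tilde\psi_i-\psi_i|\,|z_i-\psi_i|+|\tilde\psi_i-\psi_i|^2\Big]\le\|z-z'\|^2. \tag{5.2}$$
The last step holds because $|z_i-z_i'|\ge|z_i-\psi_i|+|\psi_i-\tilde\psi_i|$ whenever $\psi_i\ne\tilde\psi_i$.

Next, $S_\infty$ is Lipschitz near $e^*$. To see this, let
$$G(e,c)=\sum_ie_i\psi(e_i/c),\qquad D(e)=\sup_{z'\in\mathcal Z}\langle\psi(z'),e\rangle .$$
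Both functions are locally Lipschitz, and (5.1) gives $G(e,S_\infty(e))=D(e)$ on $O$. Each term of $G$ is nonincreasing in $c$, and the first equals $e_1^2/c$ near $(e^*,S_\infty(e^*))$. Hence, for $e,e'$ near $e^*$,
$$|S_\infty(e)-S_\infty(e')|\le C_1\big|G(e,S_\infty(e))-G(e,S_\infty(e'))\big|\le C_2\|e-e'\| .$$
By (5.2) and symmetry, the increments of $\|\psi(e/S_\infty(e))\|^2$ near $e^*$ are $O(\|e-e'\|^2)$. This function is therefore locally constant. ∎

### 5.2. Theorem 2.2

Two lemmas are used. The first builds a linear program whose dependence on a variable $s$ changes sign many times. The second converts the program into regression data.

**Lemma 5.2.** *Let $N=r^d$. There are $J\le k-1$ affine functions $A_i(\eta,s,w)$, with $w\in R^{p-2}$, numbers*
$$0<\eta_0<R\eta_0<\eta_1<R\eta_1<\dots<\eta_N,$$
*and alternating signs $\sigma_0,\dots,\sigma_N$ with the following property. For each test value $\eta^*\in\{\eta_j,R\eta_j\}$, put $\sigma=\sigma_j$. There are a point $w^*$, a set $\mathcal A$ of $p-2$ indices, numbers $\lambda_i>0$, and a real number $a$ such that:*

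*(i) at $(\eta^*,0,w^*)$, $A_i=0$ for $i\in\mathcal A$ and $A_i>0$ otherwise;*

*(ii) the gradients in $w$ of the $A_i$, $i\in\mathcal A$, are linearly independent;*

*(iii) $\sum_lw_l+\sum_{i\in\mathcal A}\lambda_iA_i=a\eta+\sigma s+\text{constant}$, identically.*

For the second lemma, let $m=n-k$, let $u_1,\dots,u_m$ be row vectors in $R^2$, and put $\Phi(b)=\sum_i\rho(u_ib)$. Let $b^*\ne0$ be such that the rows with $|u_ib^*|<1$ span $R^2$. Then $\Phi$ is strongly convex near $b^*$. For small $f$, the equation
$$\nabla\Phi(b)=\nabla\Phi(b^*)+f$$
has a unique solution $b(f)$, and $b(f)\to b^*$ as $f\to0$. Call $t\in R^k$ *$\delta$-admissible* if $p-2$ of its coordinates lie in $(1-\delta,1)$ and the others exceed $1/\delta$.

**Lemma 5.3.** *Suppose that there are $f_0\perp b^*$ and $\delta_0>0$ with the following property. Whenever $\sigma=\pm1$, $\|f-\sigma f_0\|<\delta_0$, and $0<\epsilon<\delta_0$, there is $\delta>0$ such that*
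$$\sigma\,\Gamma\big(u_1b(\epsilon f),\dots,u_mb(\epsilon f),t\big)>0\quad\text{for all $\delta$-admissible }t. \tag{5.3}$$
*Then there is a data set with parameter $\beta=(b,w)\in R^p$ and first $m$ residuals $u_ib$ such that it, and every data set sufficiently close to it, has $r^d$ roots that are $R$-separated.*

#### 5.2.1. Proof of Lemma 5.2

Set $\theta_{d+1}=2(\log R)/r$, and define $\theta_d,\dots,\theta_1>0$ by $\log\cosh\theta_l=r\theta_{l+1}$. Let $\alpha_{li}=(i-r/2)\theta_l$ for $0\le i\le r$. For $\eta>0$, start from $U_0=1$ and $V_0=\eta$, and put
$$T_{li}=\exp(\alpha_{li})U_{l-1}+\exp(-\alpha_{li})V_{l-1},\qquad U_l=\min_{i\text{ even}}T_{li},\qquad V_l=\min_{i\text{ odd}}T_{li}. \tag{5.4}$$
Let $\xi_l=\frac12\log(V_l/U_l)$. Since $T_{li}=2(U_{l-1}V_{l-1})^{1/2}\cosh(\xi_{l-1}-\alpha_{li})$, one has $\xi_l=\tau_l(\xi_{l-1})$, where
$$\tau_l(\xi)=\tfrac12\min_{i\text{ odd}}\log\cosh(\xi-\alpha_{li})-\tfrac12\min_{i\text{ even}}\log\cosh(\xi-\alpha_{li}).$$
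The function $\tau_l$ is 1-Lipschitz and has finitely many strictly monotone pieces. Also $\tau_l(\alpha_{li})=(-1)^ir\theta_{l+1}/2$.

By induction, $\xi_l$ takes the values $\pm r\theta_{l+1}/2$ alternately at $r^l+1$ increasing values of $\eta$. This is clear for $\xi_0=\frac12\log\eta$. For the induction step, between two consecutive such points $\xi_{l-1}$ passes through $\alpha_{l0},\dots,\alpha_{lr}$ in this order or its reverse.

Let $\eta_0,\dots,\eta_N$ be the points obtained for $l=d$, and write $\xi_d(\eta_j)=\sigma_j\log R$. As $\xi_d$ is $\frac12$-Lipschitz in $\log\eta$, it keeps its sign on $[\eta_j,R\eta_j]$. Hence $R\eta_j<\eta_{j+1}$. Ties in the minima (5.4) occur at only finitely many $\eta$. Move each $\eta_j$ slightly so that no test value is one of them.

Now regard $w=(U_1,V_1,\dots,U_d,V_d,W)$ as free variables, with a further coordinate $W'$ if $p$ is even. The functions $A_i$ are
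$$T_{li}-U_l\ \ (i\text{ even}),\qquad T_{li}-V_l\ \ (i\text{ odd}),\qquad U_d+s-W,\qquad V_d-s-W,$$
together with $-W'$ if $p$ is even. There are at most $d(r+1)+3$ of them.

At a test value, define $w^*$ by (5.4), $W=\min(U_d,V_d)$, and $W'=0$. Exactly one function vanishes for each variable. The gradients in $w$ of these functions form a triangular matrix, with diagonal entries $-1$ and all other entries nonnegative. This gives (i) and (ii).

Cancelling the coefficients of $w$ in (iii), from the last variable to the first, gives multipliers $\lambda_i\ge1$. The multiplier belonging to $W$ is $1$. So the coefficient of $s$ is $1$ if $U_d<V_d$ and $-1$ otherwise, which is $\sigma$. ∎

#### 5.2.2. Proof of Lemma 5.3

In Lemma 5.2, substitute $\eta=\langle b^*,b\rangle/\|b^*\|^2$ and $s=K\langle f_0,b\rangle$. Choose $K$ so large that, at every test value, the vector
$$f=\sigma f_0+\frac{a\,b^*}{K\|b^*\|^2}$$
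satisfies $\|f-\sigma f_0\|<\delta_0$. To the residuals $u_ib$, add the $J$ residuals $MA_i$ and the residual
$$e_0=M_0-\langle\nabla\Phi(b^*),b\rangle-\frac{\epsilon}{K}\sum_lw_l-M\sum_{i=1}^JA_i .$$
Add also $k-J-1$ constant residuals equal to $M_0$.

Let $c=\eta^*$ be a test value. Put $b=c\,b(\epsilon f)$, and use (ii) to determine $w$ from
$$\frac{MA_i}{c}=1-\frac{\epsilon\lambda_i}{KM}\qquad(i\in\mathcal A).$$
As $\epsilon\to0$ and $M\to\infty$, the point $(\eta,s,w)$ tends to $(\eta^*,0,w^*)$. Fix $\epsilon<\delta_0$ so small that the $A_i$ with $i\notin\mathcal A$ have positive limits as $M\to\infty$. Then take $M$ large, and finally $M_0$ large. At each of the finitely many test values, the added standardized residuals become $\delta$-admissible for any prescribed $\delta\in(0,1)$.

At the chosen point, by (iii),
$$\nabla L_c=\big(\nabla\Phi(b/c)-\nabla\Phi(b^*),\,0\big)-\frac{\epsilon}{K}\nabla\Big(\sum_lw_l+\sum_{i\in\mathcal A}\lambda_iA_i\Big)=(\epsilon f,0)-(\epsilon f,0)=0.$$
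This minimizer is firm for small $\epsilon$, by (ii) and the assumption on $b^*$. By (5.3), $\Gamma$ has sign $\sigma$ there. Lemma 5.1 gives a root in each interval $(R\eta_j,\eta_{j+1})$, for these and all nearby data. These $r^d$ roots are $R$-separated. ∎

#### 5.2.3. Proof of Theorem 2.2

**(a)** In a generic basis of $R^p$, the given residuals are $y_i+u_ib+v_iw$, where the $u_i\in R^2$ are pairwise linearly independent. Suppose that Lemma 5.3 applies to these $u_i$. Its conclusion persists when the first $m$ residuals are changed to $\tau y_i+u_ib+\tau v_iw$, with $\tau>0$ small. Dividing all residuals by $\tau$ and renaming $b/\tau$ as $b$ restores the given observations. It therefore suffices to verify (5.3).

Put $h'=h$ if $\kappa>1$, and $h'=h-(p-2)$ if $\kappa=1$. Then $3\le h'\le m$. Choose $b^*$ so that the $|u_ib^*|$ are distinct and nonzero. Let $u=u_{i_0}$ be the row giving the $h'$th smallest value, and scale $b^*$ so that $ub^*=1/\kappa$.

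Move $b^*$ slightly along the line $ub=1/\kappa$, so that $|u_ib^*|\ne1$ for $i\ne i_0$. The matrix
$$H=\sum_{i\ne i_0,\ |u_ib^*|<1}u_i^tu_i$$
is positive definite, since $h'\ge3$. Only one point of that line is parallel to $H^{-1}u^t$, and a further small move avoids it. Hence there is $f_0\perp b^*$ with $uH^{-1}f_0>0$.

For small $f$, put $g=ub(f)-1/\kappa$. Multiplying the equation for $b(f)$ by $uH^{-1}$ gives
$$uH^{-1}f=g+(uH^{-1}u^t)\big[\psi(1/\kappa+g)-\psi(1/\kappa)\big].$$
So $g$ has the sign of $uH^{-1}f$. For small $f$ and $\delta$, exactly $h-1$ of the other $n-1$ standardized residuals are below $1/\kappa$ in absolute value, and the rest are above it. Thus $\Gamma$ has the sign of $g$, and (5.3) follows.

**(b)** Take positive numbers $z_1^*,\dots,z_m^*$, none equal to $1$. Split the indices into sets $G_1,G_2$, each containing an index with $z_i^*<1$. Let $u_i=(z_i^*,0)$ on $G_1$ and $u_i=(0,z_i^*)$ on $G_2$, and let $b^*=(1,1)^t$. For small $f$,
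$$b(f)=\left(1+\frac{f_1}{B(G_1)},\ 1+\frac{f_2}{B(G_2)}\right)^t,\qquad B(G)=\sum_{i\in G,\ z_i^*<1}(z_i^*)^2. \tag{5.5}$$

For the box plot, choose $z_1^*<\dots<z_m^*<1$ with $z^*_{\lceil3n/4\rceil}-z^*_{\lceil n/4\rceil}=1/2$, and let $G_2=\{1\}$. For small $f$ and $\delta$, the benchmark equals $b_1(f)$. So (5.3) holds with $f_0=(1,-1)^t$.

For an M-scale, call $t>0$ regular if $t\ne1$ and $\chi'(t)$ exists. Take a regular $t_1<1$, and put $\mu=\chi'(t_1)/t_1$. There is a regular $t_2$ with $\chi'(t_2)\ne\mu t_2I(t_2<1)$, since otherwise integration and $\chi(\infty)=1$ would give $\chi=\psi^2$.

Set $z_1^*=z_2^*=t_1$ and $z_3^*=t_2$. Choose regular $z_4^*,\dots,z_m^*$ such that
$$\sum_{i\le m}\chi(z_i^*)+(p-2)\chi(1)+(k-p+2)=n\gamma .$$
This is possible for two reasons. The required sum of the $m-3\ge2$ remaining values of $\chi$ lies in $(0,m-3)$. Also, since $\chi$ is Lipschitz, almost every value in $(0,1)$ is taken at a regular point.

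Let $P(G)=\sum_{i\in G}z_i^*\chi'(z_i^*)$. The ratio $P/B$ differs on $\{1\}$ and $\{1,3\}$. Choose as $G_2$ one of these two sets whose ratio differs from that of the whole index set. Then $G_1$ and $G_2$ have different ratios. By (5.5), the limit as $\delta\to0$ of the value of $\Gamma$ in (5.3) is
$$\epsilon\left[\frac{P(G_1)}{B(G_1)}f_1+\frac{P(G_2)}{B(G_2)}f_2\right]+o(\epsilon),$$
uniformly for bounded $f$. So (5.3) holds with one of the choices $f_0=\pm(1,-1)^t$.

**(c)** Here all standardized residuals must stay bounded. Use the parameters $(u,s,w)$, where $u$ is now a scalar. For small $\mu>0$, substitute $\eta=(u-1)/\mu$ in Lemma 5.2. Take the residuals
$$\frac u2,\qquad s,\qquad u+\mu A_i\ \ (i\le J),\qquad t+\frac{s}{2\mu^3},\qquad 2-\frac{s}{2\mu^3},$$
$$2-\Big(J+\frac14\Big)(u-1)-\mu\sum_{i\le J}A_i-\mu^3\sum_lw_l ,$$
and let all other residuals be identically zero. Choose $t>3$ so that $S(z^0)=1$, where
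$$z^\sigma=\big(\tfrac12,\,0,\,\underbrace{1,\dots,1}_{J},\,t+\tfrac\sigma2,\,2-\tfrac\sigma2,\,2,\,0,\dots,0\big).$$
Such a $t$ exists: at $t=3$ one has $S^2(z^0)\le9(J+17.25)/(n-1)<1$, while $S(z^0)\to\infty$ as $t\to\infty$.

For a test value $\eta^*$, set
$$c=1+\mu\eta^*,\qquad u=c\Big[1+4\mu^2\Big(a+\sum_{i\in\mathcal A}\lambda_i\Big)\Big],\qquad s=c\mu^3\sigma .$$
Determine $w$ from $(u+\mu A_i)/c=1-\mu^2\lambda_i$ for $i\in\mathcal A$. As $\mu\to0$, the point $(\eta,s,w)$ tends to $(\eta^*,0,w^*)$, and the standardized residuals tend to $z^\sigma$. For $i\notin\mathcal A$,
$$(u+\mu A_i)/c=1+\mu A_i/c+O(\mu^2)>1 .$$
Hence, by (iii),
$$\nabla L_c=\Big[\frac{u/c-1}{4}-\mu^2\Big(a+\sum_{i\in\mathcal A}\lambda_i\Big)\Big]\nabla u+\Big(\frac sc-\mu^3\sigma\Big)\nabla s=0,$$
and the minimizer is firm.

Passing from $z^0$ to $z^\sigma$ preserves the mean and changes the sum of squares by $\sigma(t-2)+1/2$. So $\Gamma$ has sign $\sigma$ for small $\mu$, and Lemma 5.1 gives $r^d$ roots on an open set. ∎

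### 5.3. Proof of Theorem 2.3

At a minimizer of $L_c$, let $I=\{i:|z_i|<1\}$, and let $\sigma_i$ be the sign of $z_i$ for $i\notin I$. These form the *pattern* of the minimizer.

For almost every $X$, any $p$ rows are independent, and no sum $\sum_{i\notin I}\pm x_i$ with $|I|<p$ lies in the span of the rows in $I$. Then $|I|\ge p$ at every minimizer. So the minimizer is firm, unique, and continuous in $c$. For a fixed pattern,
$$\beta=(X_I^tX_I)^{-1}\Big(X_I^ty_I+c\sum_{i\notin I}\sigma_ix_i^t\Big),\qquad e=e^0+ce^1. \tag{5.6}$$
Here $e^0$ is the vector of all $n$ residuals from the least squares fit to the observations in $I$, and $e^1$ lies in the column space of $X$. Each pattern holds on an interval of $c$. If $|I|=p$, then
$$e^1_I=-(X_I^t)^{-1}\sum_{i\notin I}\sigma_ix_i^t. \tag{5.7}$$

**(a)** Take two roots $(\beta,c)$ and $(\beta',c')$, and write $\psi=\psi(z)$ and $\tilde\psi=\psi(z')$. These vectors have equal norms and are orthogonal to the columns of $X$. Since clipping is projection onto a cube,
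$$\langle\psi-\tilde\psi,z\rangle\ge\langle\psi-\tilde\psi,\psi\rangle=\tfrac12\|\psi-\tilde\psi\|^2 .$$
The same holds with the roots interchanged. Thus
$$0=\langle\psi-\tilde\psi,cz-c'z'\rangle\ge\tfrac12(c+c')\|\psi-\tilde\psi\|^2,$$
and $\psi=\tilde\psi$. If $c\ne c'$, then (5.6) gives $e_I^0=0$, which for almost all data forces $|I|=p$. But then $\|e^1_I\|^2+n-p=n\gamma$, which by (5.7) holds only on a null set. So $c=c'$ and $\beta=\beta'$.

**(b)** A pattern is determined by the membership of $(\beta,c)$ in the $2n$ half-spaces $\pm e_i(\beta)\ge c$ of $R^{p+1}$. By the standard count for hyperplane arrangements, the number of patterns is at most
$$\sum_{j\le p+1}\binom{2n}{j}\le\left(\frac{6n}{p+1}\right)^{p+1}.$$

For the percentile and box plot benchmarks, split the interval of each pattern at the isolated zeros of the $e_i$ and the $e_i\pm e_j$. This gives at most $n^2+1$ pieces. On each piece, $S(e)=\langle v,e\rangle$ for a vector $v\ne0$ from a fixed finite set. Two roots on one piece would give $\langle v,e^0\rangle=0$ and $\langle v,e^1\rangle=1$.

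As a linear form in $y$, $\langle v,e^0\rangle$ vanishes identically only if $v$ is supported on $I$ and $v_I$ lies in the column space of $X_I$. For almost every $X$, this forces $|I|=p$. By (5.7), $\langle v,e^1\rangle=1$ then holds only on a null set. So almost all data have at most one root on each piece.

For three sigma, $S^2(e^0+ce^1)-c^2$ is a polynomial in $c$ of degree at most two. It vanishes identically only if $e^0$ is a constant vector. Since $X_I^te_I^0=0$, for almost every $X$ this forces $e^0=0$. Then $y$ lies in the column space of $X$, a null event. So each pattern gives at most two roots. ∎

### 5.4. Proof of Theorem 2.4

Put $t=1/c$. For almost every $X$, (5.6) shows that $z=te^0+e^1$ is continuous and piecewise affine in $t$. Roots correspond to $\|z\|_1=n/\kappa$.

Consider an open piece on which the pattern and all the signs $\sigma_i$ of the $z_i$ are constant, taking $\sigma_i=1$ if $z_i\equiv0$. The equations $X^t\psi(z)=0$ and $X_I^te_I^0=0$ give
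$$\sum_{i\notin I}\sigma_ie_i^1=-\sum_{i\in I}z_ie_i^1,\qquad \sum_{i\in I}z_ie_i^1=\sum_{i\in I}(e_i^1)^2 .$$
Therefore
$$\begin{aligned}t\frac{d}{dt}\|z\|_1&=\|z\|_1-\sum_{i\in I}(\sigma_i-z_i)e_i^1\\&=\sum_{i\notin I}|z_i|+\sum_{i\in I}\Big[|z_i|-(\sigma_i+z_i)e_i^1+2(e_i^1)^2\Big].\end{aligned}\tag{5.8}$$
Each bracket is at least $|z_i|-(1+|z_i|)^2/8\ge(5|z_i|-1)/8$. Each term with $i\notin I$ is at least $(5|z_i|-1)/8+1/2$.

If some residual is clipped, (5.8) is thus at least $(5\|z\|_1-n)/8+1/2$. If none is clipped, it equals $\|z\|_1$. For $\kappa\le5$, the slope is therefore positive on every piece whose closure contains a root. Hence there is at most one root.

Now let $\kappa>5$, $a=1/\kappa$, $p=1$, and $j=\lfloor an\rfloor-3$, with $n$ large. For $i\le j$, take $x_i=2$ and $y_i=1-1/n$. Let $y_n=2$. For $j<i<n$, take $x_i=1$ and give the $y_i$ the common value that makes $\|y\|_1=an$. This value is positive and of order $1/n$. Finally, put $x_n=-\sum_{i<n}x_iy_i$.

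Then $(\beta,c)=(0,1)$ is a root, and the minimizer is firm with $I=\{1,\dots,n-1\}$ for $c$ near $1$. On $I$,
$$e_i^1=\vartheta x_i,\qquad \vartheta=\frac{\sum_Ix_iy_i}{\sum_Ix_i^2}\longrightarrow\frac{2a}{1+3a}.$$
At this root, (5.8) divided by $n$ tends to
$$a-\frac{2a(1-a)}{1+3a}=\frac{a(5a-1)}{1+3a}<0 .$$
So $\Gamma$ is negative just below $c=1$, positive just above it, and negative for large $c$. By Lemma 5.1, $N(n,1)\ge2$. ∎

## References

1. X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.*, **2** (2018), 140-178.
2. P. C. Bellec and T. Koriyama, Error estimation and adaptive tuning for unregularized robust M-estimator, arXiv:2312.13257, 2023.
3. A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Math. Oper. Res.*, **26** (2001), 193-205.
4. D. I. Clark and M. R. Osborne, Finite algorithms for Huber's M-estimator, *SIAM J. Sci. Statist. Comput.*, **7** (1986), 72-85.
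5. B. Gärtner, M. Jaggi and C. Maria, An exponential lower bound on the complexity of regularization paths, *J. Comput. Geom.*, **3** (2012), 168-195.
6. P. W. Holland and R. E. Welsch, Robust regression using iteratively reweighted least-squares, *Comm. Statist. Theory Methods*, **6** (1977), 813-827.
7. P. J. Huber, Robust estimation of a location parameter, *Ann. Math. Statist.*, **35** (1964), 73-101.
8. P. J. Huber, Robust regression: Asymptotics, conjectures and Monte Carlo, *Ann. Statist.*, **1** (1973), 799-821.
9. P. J. Huber and E. M. Ronchetti, *Robust Statistics*, 2nd ed., Wiley, Hoboken, 2009.
10. P.-L. Loh, Scale calibration for high-dimensional robust regression, *Electron. J. Statist.*, **15** (2021), 5933-5994.
11. J. Mairal and B. Yu, Complexity analysis of the Lasso regularization path, *Proc. 29th International Conference on Machine Learning*, 2012.
12. D. F. Shanno and D. M. Rocke, Numerical methods for robust regression: Linear models, *SIAM J. Sci. Statist. Comput.*, **7** (1986), 86-97.
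13. W. N. Venables and B. D. Ripley, *Modern Applied Statistics with S*, 4th ed., Springer, New York, 2002.
14. W. H. Wei, Robust estimation: Location-scale and regression problems, *Taiwanese J. Math.*, **17** (2013), 1055-1093.
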